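# From Narrow Teachers Back to Occam's Razor: A Quadratic Lower Bound for Random Interpolating Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer drawn at random among those that fit a training set generalizes when the labels come from a narrow teacher, such as a short C-RASP program. The known sample bound is linear in the student's width $d$, whereas counting parameters gives $d^2$. We show that this saving requires a small vocabulary. For a teacher of width two that takes a majority vote over a vocabulary of size $V\gtrsim\sqrt d$, the sample complexity at every fixed student depth is $(V+\min(V,d)^2)/\varepsilon$, up to logarithmic factors. At $V=d$, this is the rate given by the student's entire parameter count. The lower bound uses strings of length at most three.

## 1 Introduction

One explanation for generalization in deep learning is that good solutions occupy most of the interpolating volume in parameter space [3]. It is tested through Guess and Check (G&C), the learner that returns a uniformly random interpolator. Buzaglo et al. [2] proved that G&C generalizes when a narrow network produces the labels. Rizvi-Martel et al. [9] carried this over to Transformers with C-RASP teachers. For a student of depth $L$ and width $d$, they obtain $O(Ld/\varepsilon)$ samples, against $O(Ld^2/\varepsilon)$ from Occam's razor.

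Their bound does not involve the vocabulary size $V$, because the embedding constraints are counted once rather than once per token. Henry et al. [8], working with rounded activations, include a term $Vd$. This term cancels the gain over Occam's razor when $V\ge d$, which is the usual situation in language models. However, both bounds count only one way of encoding the teacher in the student, and [9] suggests that counting others would tighten them. We show that no such count can recover the gain.

Earlier negative results address different questions. Alexander et al. [1] show that width hurts G&C in matrix factorization. Zhu and Chiang [14] compute how solution volume decays with input length for one-layer Transformers of fixed width. The lower bound in [8] concerns the trade-off between sample size and training length. VC lower bounds [13] let the target range over the whole student class, whereas our teacher is fixed and has width two.

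We make two contributions. (i) We prove that G&C needs $\Omega(d^2/(\varepsilon\log d))$ samples for a constant-width teacher, at every fixed student depth. (ii) We give an upper bound that improves on the term $Vd$ and matches the lower bound up to logarithmic factors. It also shows that the quadratic cost comes entirely from the attention scores.

**Background: Counting and Uniform Attention.** C-RASP [12] is a programming language whose programs combine Boolean operations with counts over prefixes. A count is compiled into a causal attention head that weights all positions equally. With few tokens, this takes only a few ties between scores. With many tokens, the ties constrain the whole query-key matrix. The difficulty is to prove that a deep student has no cheaper way to count.

## 2 Theoretical Contribution

**Problem Setup.** We use the single-head Transformer of [9], with the causal mask that C-RASP requires (Appendix A.3). Weights lie in a fixed finite set $\mathcal Q\subset\mathbb Q$ with $\mathcal Q=-\mathcal Q$ and $0,1\in\mathcal Q$, such as $\{-1,0,1\}$. The vocabulary $\mathcal V$ has size $V$. For a teacher $h^*$ and a distribution $\mathcal D$ on nonempty strings, the risk of $h$ is $\mathbb P_{x\sim\mathcal D}(h(x)\ne h^*(x))$.

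**Definition 2.1.** For $A\subset\mathcal V$, the teacher $\mathrm{MAJ}_A$ outputs $+1$ if more than half of the input tokens lie in $A$, and $-1$ otherwise.

For every $A$, this function is computed by a one-layer Transformer of width two.

**Learning Algorithm.** G&C receives $N$ i.i.d. strings labeled by $h^*$ and returns a uniformly random weight setting that fits them all.

**Definition 2.2.** The sample complexity $N(h^*,\varepsilon)$ is the least $N$ such that, for every $\mathcal D$, G&C has risk below $\varepsilon$ with probability at least $9/10$.

**Theorem 2.1 (Lower bound).** For every depth $L\ge1$ there are $c,C>0$, depending only on $L$ and $\mathcal Q$, such that the following hold for $d\ge C$ and $0<\varepsilon\le1/4$.

(i) If $|A|=\lfloor V/2\rfloor$ and $V\ge C\sqrt d$, then
$$N(\mathrm{MAJ}_A,\varepsilon)\ \ge\ \frac c\varepsilon\left(V+\frac{\min(V,d)^2}{\log d}\right).$$

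(ii) If $|A|=1$ and $V\ge Cd$, then
$$N(\mathrm{MAJ}_A,\varepsilon)\ \ge\ \frac c\varepsilon\cdot\frac{\min(V,d^2)}{\log d}.$$

Both bounds are witnessed by distributions on strings of length at most three.

**Theorem 2.2 (Upper bound).** Let $h^*$ be computed by a teacher of depth $L^*\le L$ and width $d^*\le d$, with weights in $\mathcal Q$ and zero query matrices. Then, for $C$ depending only on $\mathcal Q$,
$$N(h^*,\varepsilon)\ \le\ \frac C\varepsilon\Big((V+Ld)\,d^*+\min(Vd,\ L^*d^2)\Big).$$
If $L^*=1$, the minimum may be replaced by $V^2\log d$. If the student's query matrices are frozen at zero, it may be dropped.

For balanced $A$, fixed $L$ and $V\ge C\sqrt d$, the two theorems give
$$N(\mathrm{MAJ}_A,\varepsilon)=\tilde\Theta\left(\frac{V+\min(V,d)^2}{\varepsilon}\right).$$
They also locate the point where the rate $O(d/\varepsilon)$ is lost. It holds for $V\le\sqrt{d/\log d}$ and fails for $V\gg\sqrt{d\log d}$.

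**Example 1 (No gain over Occam's razor).** Let $V=d$ and let $A$ be balanced. The student has $\Theta(d^2)$ parameters, so every interpolating learner succeeds with $O(d^2/\varepsilon)$ samples. G&C saves at most a factor $O(\log d)$. By Corollary B.1, there is even a distribution on which its risk exceeds $0.49$, with high probability, for all $N\le cd^2/\log d$. With the queries frozen at zero, $O(d/\varepsilon)$ samples suffice.

**Example 2 (A constant-size program).** For $A=\{a\}$, the teacher is a C-RASP program with six operations (Appendix A.2). At $V=d^2$ its sample complexity is $\tilde\Theta(d^2/\varepsilon)$. The $O(Ld/\varepsilon)$ bound of [9] therefore needs a restriction on the vocabulary. One could instead count every token among the program's $m$ variables. Under that convention, part (i) shows that their bound, of order $md/\varepsilon$ at fixed depth, is optimal up to $\log d$ when $m\asymp d$.

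**Proof Idea.** For $v\in A$ and $u\notin A$, the teacher rejects $vu$ and accepts $vvu$. We show that a student can distinguish these strings only if its score gaps in the $L$ layers nearly satisfy a linear relation with coefficients in $\{0,\pm1\}$. Each gap is a linear function of a key matrix. As $(v,u)$ varies, these functions span many directions, and the preceding layers are exponentially unlikely to destroy this property. Distinguishing a constant fraction of $R$ pairs therefore has prior probability $e^{-\Omega(R)}$. Fitting $N$ sampled pairs has prior probability $e^{-O(d+N\log d)}$, so students that fail to generalize dominate the posterior.

## 3 Conclusion and Future Work

A narrow teacher alone does not make a random interpolating Transformer sample efficient. Once the vocabulary is as large as the width, the advantage over parameter counting can shrink to a logarithm, and no fixed number of extra layers restores it.

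Several questions remain. Our bounds differ by a factor $O(\log^2 d)$, and the constants in the lower bound deteriorate quickly with $L$. Like [9], we use exact activations, no normalization and no positional encodings. Our hard strings also have no beginning-of-sequence token, and the proof uses this. We do not know whether the quadratic bound survives when such a token is mandatory.

## A Preliminaries

### A.1 Notation

Activations are row vectors. We write $z_I$ for the restriction of $z$ to the coordinates in $I$, and $W_{:,I}$ for the corresponding columns of $W$. The tensor $z\otimes y$ is the matrix $z^\top y$, regarded as a Euclidean vector. For other matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

A vector or matrix is *uniform* if its entries are independent and uniform on $\mathcal Q$. Such an entry has mean zero and variance $\varsigma^2>0$. Let $Q=|\mathcal Q|$, let $q=\max\mathcal Q$, and let $q_0$ be a common denominator of $\mathcal Q$. Throughout, $\tau=\log^2d$.

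### A.2 The Majority Program

The following C-RASP program computes $\mathrm{MAJ}_{\{a\}}$ over any vocabulary.

1. $P_1(i):=Q_a(i)$
2. $P_2(i):=\neg P_1(i)$
3. $C_1(i):=\#[j\le i]\,P_1(j)$
4. $C_2(i):=\#[j\le i]\,P_2(j)$
5. $P_3(i):=C_1(i)\le C_2(i)$
6. $P_4(i):=\neg P_3(i)$

For general $A$, the first line becomes $\bigvee_{a\in A}Q_a(i)$.

### A.3 Transformer Architecture

**Definition A.1.** Token $w$ is embedded as the row $e_w$ of $E\in\mathcal Q^{V\times d}$. Each of the $L$ layers applies two sublayers to the states $x_i\in\mathbb R^d$:
$$x_i\leftarrow x_i+\sum_{j\le i}\alpha_{ij}\,x_jW_VW_O,\qquad (\alpha_{ij})_{j\le i}=\operatorname{softmax}_{j\le i}\big(x_iW_QW_K^\top x_j^\top/\sqrt d\big),$$
$$x_i\leftarrow x_i+\operatorname{ReLU}(x_iW_1+\mathbf b_1)W_2+\mathbf b_2.$$
All six matrices are $d\times d$. The label is $+1$ if an affine readout of the last state is positive, and $-1$ otherwise. Under the prior, all parameters are uniform.

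To compute $\mathrm{MAJ}_A$ with width two, embed tokens of $A$ as $(1,0)$ and other tokens as $(-1,0)$. Take $W_V=\mathrm{Id}$ and $W_O=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, set the other layer parameters to zero, and read out the second coordinate.

## B Theoretical Results

### B.1 Previous Results

The first lemma is a version of Lemma 3.2 of [2].

**Lemma B.1.** If a student drawn from the prior computes $h^*$ with probability at least $p$, then $N(h^*,\varepsilon)\le\lceil\varepsilon^{-1}\log(10/p)\rceil$.

*Proof.* The posterior probability of risk at least $\varepsilon$ is at most $1/p$ times the prior probability of having such risk and fitting the sample. Its expectation over the sample is at most $e^{-\varepsilon N}/p$. ∎

**Lemma B.2** ([11, Theorem 2.1]). Let $\xi$ have i.i.d. bounded coordinates with mean zero and variance one. There is $c>0$, depending only on their law, such that for every matrix $M$ and $t>0$,
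$$\mathbb P\big(\big|\|M\xi\|-\|M\|_F\big|>t\big)\le2e^{-ct^2/\|M\|^2}.$$

A standard net argument gives the following consequence. See [10] for rank estimates of this type in the harder square case.

**Lemma B.3.** Let $X\in\mathbb R^{m\times n}$ have i.i.d. bounded centered entries of variance $\sigma^2>0$. There are $c,C_0>0$, depending only on their law, such that the following holds for $n\ge C_0m$ and every integer $j\ge1$. With probability at least $1-2e^{-cjn}$, fewer than $j$ of the $m$ singular values of $X$ are below $\sigma\sqrt n/2$, and fewer than $j$ are above $2\sigma\sqrt n$.

*Proof.* Assume $\sigma=1$ and $j\le m$. The ball $\{U\in\mathbb R^{j\times m}:\|U\|\le1\}$ has a $0.1$-net of size at most $21^{jm}$ in operator norm. By Lemma B.2 and a union bound, with the stated probability every net point satisfies
$$\big|\|UX\|_F-\sqrt n\,\|U\|_F\big|\le0.1\sqrt{jn}.$$
The supremum $s$ of $\|UX\|_F$ over the ball then satisfies $s\le1.1\sqrt{jn}+0.1s$, so $s\le1.3\sqrt{jn}$. If $U$ has orthonormal rows, comparison with the nearest net point gives $\|UX\|_F\ge(0.9-0.1-0.13)\sqrt{jn}$. Apply both bounds when the rows of $U$ are $j$ left singular vectors of $X$. ∎

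### B.2 Novel Results

We first prove the upper bound, whose construction is reused in the lower bound.

**Lemma B.4 (Ties).** Fix $E$ and $m$ pairs $(v,u)$ of tokens. For uniform $W_Q,W_K$, the probability that $e_uW_QW_K^\top(e_v-e_u)^\top=0$ for all $m$ pairs is at least $Q^{-d}(Cd^3)^{-m}$, where $C=C(\mathcal Q)$.

*Proof.* The vector of these $m$ numbers is a sum of $d$ i.i.d. symmetric vectors, one for each column index of $W_Q$ and $W_K$. If $d$ is odd, require the last column of $W_K$ to vanish, which has probability $Q^{-d}$. The sum is now distributed as $Y-Y'$ with $Y,Y'$ i.i.d.

The coordinates of $Y$ lie in $q_0^{-4}\mathbb Z\cap[-q^4d^3,q^4d^3]$, so $Y$ takes at most $(Cd^3)^m$ values. By Cauchy–Schwarz, $\mathbb P(Y=Y')\ge(Cd^3)^{-m}$. ∎

**Proof of Theorem 2.2.** As in [2, 9], we count constraints.

*Copying the teacher.* Set the first $d^*$ columns of $E$ to the teacher's embeddings. In the first $L^*$ layers, set the first $d^*$ columns of $W_V,W_O,W_1,W_2,\mathbf b_1,\mathbf b_2$ to the teacher's, padded with zero rows. In later layers, set the first $d^*$ columns of $W_O,W_2,\mathbf b_2$ to zero. Use the teacher's readout, padded with zeros.

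This fixes $Vd^*+O(Ldd^*)$ parameters. The first $d^*$ coordinates now carry out the teacher's computation with the student's attention weights. It remains to make these weights uniform in the first $L^*$ layers, which is automatic if the queries are frozen at zero.

*Making attention uniform.* There are three options.

- Set $W_Q=0$ in these layers. This fixes $L^*d^2$ more parameters.
- Set the rest of $E$ to zero. In these layers, also set to zero all remaining entries of the biases and of the first $d^*$ rows of $W_Q,W_V,W_O,W_1,W_2$. The last $d-d^*$ coordinates then stay zero through layer $L^*$, and the queries vanish. This fixes $O(Vd+Ldd^*)$ more parameters.
- If $L^*=1$, apply Lemma B.4 to all $V^2$ pairs.

Lemma B.1 completes the proof. ∎

We turn to the lower bound. From now on, constants may depend on $L$ and $\mathcal Q$, but never on $d$ or $V$.

A student *separates* a pair $p=(v,u)$ if it gives different labels to $vu$ and $vvu$. On input $vu$, let $x_p$ and $z_p$ be the states of the two positions, and let $y_p=x_p-z_p$. The *score gap* in layer $\ell$ is
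$$g_\ell(p)=z_pW_QW_K^\top y_p^\top/\sqrt d,$$
computed from the matrices and input states of that layer.

Hard attention is known to be weak at counting [6]. The next lemma also covers students that exploit the exponentially small weights left by softmax.

**Lemma B.5.** Let $d$ be large enough. If a student separates $p$, then $\big|\sum_\ell\lambda_\ell g_\ell(p)\big|\le\tau$ for some nonzero $\lambda\in\{0,\pm1\}^L$.

*Proof.* Suppose there is no such $\lambda$. In particular, $|g_\ell|>\tau$ for all $\ell$. On the inputs $v^ku$ with $k\in\{1,2\}$, the copies of $v$ attend only to copies of $v$. They therefore share one state at each sublayer. It is independent of $k$ and of the scores.

Call a polynomial *tame* if it is multilinear and its coefficients lie in $q_0^{-C}\mathbb Z\cap[-d^C,d^C]$. The integer $C$ may grow from one sublayer to the next, but is bounded in terms of $L$ and $\mathcal Q$. The coordinates of the state of $v$ are tame constants.

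We construct numbers $t_\ell^{(k)}>0$ satisfying
$$\big|\log t_\ell^{(k)}+|g_\ell|\big|\le3.\tag{1}$$
At the same time, we show by induction over sublayers that each coordinate of the last state equals $f(t^{(k)})$, where $f$ is tame, does not depend on $k$, and involves only the attention sublayers already passed. This holds at the embedding.

*Signs.* The sums $\sum_{\ell\in S}|g_\ell|$ for distinct sets $S$ differ by more than $\tau$. By (1), the monomials $\prod_{\ell\in S}t_\ell^{(k)}$ are therefore ordered in the same way for both $k$. Consecutive ratios are at least $e^{\tau-6L}$, which exceeds any fixed power of $d$. Hence a nonzero tame polynomial has, for both $k$, the sign of the coefficient of its largest monomial.

*Attention.* Let $g_\ell^{(k)}$ be the gap on input $v^ku$, so that $g_\ell^{(1)}=g_\ell$. It is a polynomial in the earlier $t^{(k)}$ with at most $3^L$ coefficients, each of size $d^{O(1)}$ and independent of $k$. Every variable is at most $e^{3-\tau}$, so $|g_\ell^{(2)}-g_\ell|\le1$. Define
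$$t_\ell^{(k)}=\Big(1+\exp\big(\operatorname{sgn}(g_\ell)\,(g_\ell^{(k)}+\log k)\big)\Big)^{-1}.$$
Then (1) holds, because $1+2\log2<3$. The total attention paid to the copies of $v$ is $1-t_\ell^{(k)}$ if $g_\ell>0$, and $t_\ell^{(k)}$ otherwise. The update is affine in this new variable, so the claim is preserved.

*MLP and readout.* Each ReLU input is tame and so has the same sign for both $k$. The MLP therefore applies the same affine map in both cases, which preserves the claim. Finally, the readout is tame, so the two labels agree. ∎

We next show that such relations rarely hold for many pairs at once. A *test set* is a set $\Omega=A_0\times B_0$ of pairs, where $A_0,B_0\subset\mathcal V$ are disjoint and either $|A_0|=|B_0|$ or $|A_0|=1$. Write $R=|\Omega|$. We work in the range
$$d/\kappa\le R\le\kappa d^2,\tag{2}$$
where $\kappa\in(0,1)$ is a small constant. Taking $\kappa$ small forces $d$ and $R$ to be large.

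**Definition B.1.** A family of vectors $(T_p)_{p\in\Omega}$ is *$(\eta,\kappa)$-flat* if some subspace of dimension at most $\kappa R$ lies within distance $\kappa d$ of at least $\eta R$ of them. A random family, given for every $d$ and $\Omega$, is *spread* if for every $\eta\in(0,1)$ there is $\kappa>0$ such that, throughout the range (2), it is $(\eta,\kappa)$-flat with probability at most $e^{-\kappa R}$.

If one value of $\kappa$ works, so does every smaller value.

The following lemma is the main step. It assumes nothing about the hidden features $\phi_p$, so it covers attention and MLP sublayers alike. Its use of independent copies is in the spirit of decoupling [4].

**Lemma B.6 (Residual updates).** Fix $\beta>0$. Let $z_p\in\mathbb R^n$, $\phi_p\in\mathbb R^m$ and $y_p\in\mathbb R^{n'}$ be random, with $m,n,n'\le2d$ and $n\ge\beta d$. Let $W\in\mathcal Q^{m\times n}$ be uniform and independent of these families. If either $(z_p\otimes y_p)$ or $(\sqrt d\,\phi_p\otimes y_p)$ is spread, then so is $((z_p+\phi_pW)\otimes y_p)$.

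*Proof.* Let $s_p$ denote $z_p$ or $\sqrt d\,\phi_p$, according to the hypothesis. Fix $\eta$. Put $K=\lceil2C_0/\beta\rceil$, where $C_0\geq 1$ is valid in Lemma B.3 both for a uniform entry and for a difference of two independent ones. Put $\eta'=\eta^{2K}/2$, and let $\kappa'$ be the constant that Definition B.1 gives for $(s_p\otimes y_p)$ and $\eta'$.

Let $\kappa$ be small compared with these constants, and let $\pi$ be the probability that the updated family is $(\eta,\kappa)$-flat. We must show $\pi\le e^{-\kappa R}$.

*Independent copies.* Keep the data $\omega=(z_p,\phi_p,y_p)_p$ and draw $2K$ independent copies $W^{(i)}$ of $W$. Whenever copy $i$ gives a flat family, choose a witnessing set $P_i\subseteq\Omega$ and subspace $S_i$ by a fixed rule.

By Jensen's inequality, all copies give flat families with probability at least $\pi^{2K}$. Given this event and $\omega$, the sets $P_i$ are i.i.d. and have density at least $\eta$. By Jensen's inequality again, their intersection has expected density at least $\eta^{2K}=2\eta'$. Hence the event
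$$\mathcal E=\Big\{\text{all copies give flat families and }\big|\textstyle\bigcap_iP_i\big|\ge\eta'R\Big\}$$
has probability at least $\eta'\pi^{2K}$.

*Recovering the input.* Let $j=\lfloor\kappa'R/(8d)\rfloor$. For small $\kappa$, we have $j\ge\kappa'R/(16d)\ge1$. Put
$$X=[W^{(1)},\dots,W^{(K)}],\qquad \Delta=X-[W^{(K+1)},\dots,W^{(2K)}].$$
Both matrices satisfy the conclusion of Lemma B.3, except with probability $4e^{-c\kappa'R}$. When they do, truncating their singular value decompositions gives
$$\Delta\Gamma=\mathrm{Id}-\Pi,\qquad W^{(1)}=U+U',$$
where $\|\Gamma\|\le C/\sqrt d$, $\|U\|\le C\sqrt d$, and $\Pi,U'$ have rank below $j$. Here $C$ depends only on $\beta$ and $\mathcal Q$. Therefore
$$\sqrt d\,\phi_p=(\phi_p\Delta)\sqrt d\,\Gamma+\sqrt d\,\phi_p\Pi,$$
$$z_p=(z_p+\phi_pW^{(1)})-(\phi_p\Delta)\Gamma U-\phi_p(\Pi U+U').$$

Let $\xi_p$ be the concatenation of the $2K$ vectors $z_p+\phi_pW^{(i)}$. Then $\phi_p\Delta$ is the first half of $\xi_p$ minus the second half. In either case, we obtain $s_p\in\xi_pM+S_0$, where $\|M\|\le C'$, $\dim S_0\le2j$, and neither $M$ nor $S_0$ depends on $p$.

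*Conclusion.* Suppose that $\mathcal E$ also holds. For $p\in\bigcap_iP_i$, the tensor $\xi_p\otimes y_p$ is within $\sqrt{2K}\kappa d$ of $\bigoplus_iS_i$. So $s_p\otimes y_p$ is within $C'\sqrt{2K}\kappa d$ of
$$(M\otimes\mathrm{Id})\Big(\bigoplus_iS_i\Big)+S_0\otimes\mathbb R^{n'}.$$
This subspace has dimension at most $2K\kappa R+4jd$. For small $\kappa$, it follows that $(s_p\otimes y_p)$ is $(\eta',\kappa')$-flat. Thus
$$\eta'\pi^{2K}\le e^{-\kappa'R}+4e^{-c\kappa'R}.$$
Since $R\ge1/\kappa$, this gives $\pi\le e^{-\kappa R}$ once $\kappa$ is small enough. ∎

By symmetry, the lemma also applies to the second tensor factor.

**Lemma B.7.** Under the prior, the family $(z_p\otimes y_p)_{p\in\Omega}$ is spread at the input of every layer.

*Proof.* Split the coordinates into sets $I$ and $J$ of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Coordinate projections preserve flatness, so it suffices to show that $(z_{p,I}\otimes y_{p,J})$ is spread. At the embedding, this family is $e_{u,I}\otimes(e_v-e_u)_J$.

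*Embeddings when $|A_0|=|B_0|$.* By (2), $|A_0\cup B_0|\le2d$. Let $\delta_w$ denote the standard basis of $\mathbb R^{A_0\cup B_0}$, and consider the deterministic family $\sqrt d\,\delta_u\otimes\sqrt d\,(\delta_v-\delta_u)$. Its projection onto the coordinates $B_0\times A_0$ consists of orthogonal vectors of norm $d$. A subspace within $d/2$ of $\eta R$ of these vectors has dimension at least $3\eta R/4$, so the family is spread.

Apply Lemma B.6, with zero residual term, to each factor in turn. The two random matrices are the columns $I$ and $J$ of $E$, restricted to the rows $A_0\cup B_0$.

*Embeddings when $A_0=\{v\}$.* The tensors $U_u=e_{u,I}\otimes e_{u,J}$, for $u\in B_0$, are i.i.d. with covariance $\varsigma^4\mathrm{Id}$ and norm at most $q^2d$. By the law of large numbers, $\|U_u\|^2\ge\varsigma^4d^2/8$ with probability $1-o(1)$ as $d\to\infty$.

Order $B_0$, and call $u$ *fresh* if $U_u$ has distance at least $\varsigma^2d/4$ from the span of its predecessors. Its projection onto that span has expected squared norm at most $\varsigma^4R$. By Markov's inequality, $u$ fails to be fresh with conditional probability at most $16R/d^2+o(1)$, which is at most $\eta/4$ for small $\kappa$. By Chernoff's bound, at most $\eta R/2$ tokens fail to be fresh, except with probability $e^{-\eta R/12}$.

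Suppose that this bound holds and that the family is $(\eta,\kappa)$-flat. Add $\mathbb R^I\otimes e_{v,J}$ to the witnessing subspace. This gives a subspace $S$ of dimension at most $2\kappa R$ lying within $\kappa d$ of $U_u$ for at least $\eta R/2$ fresh tokens $u$. For each of them, the Gram–Schmidt unit vector $f_u$ satisfies
$$\varsigma^2d/4\le\langle U_u,f_u\rangle\le q^2d\,\|\mathrm{proj}_Sf_u\|+\kappa d.$$
For small $\kappa$, this gives $\|\mathrm{proj}_Sf_u\|\ge\varsigma^2/(8q^2)$. The $f_u$ are orthonormal, so $\dim S\ge\eta R\varsigma^4/(128q^4)$. This is a contradiction for small $\kappa$.

*Sublayers.* Each sublayer acts as $z_p\leftarrow z_p+\phi_pW$ and $y_p\leftarrow y_p+\psi_pW$. Here $W$ is either $W_O$, or $W_2$ with $\mathbf b_2$ appended as a row. In both cases, $W$ is independent of $(z_p,y_p,\phi_p,\psi_p)_p$. Apply Lemma B.6 to the first factor with $W_{:,I}$. Then apply it to the second factor with $W_{:,J}$, which is independent of the updated first factor. Induction over the sublayers completes the proof. ∎

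The next lemma turns this geometric property into anti-concentration. Splitting the variables into blocks and applying Hölder's inequality follows Halász [7] and Ferber, Jain and Zhao [5].

**Lemma B.8.** For every $\eta\in(0,1)$ and $C_1\ge1$, there are $b\in\mathbb N$ and $\eta_0\in(0,1)$ with the following property. Fix $\kappa\in(0,1)$, let $d$ be large enough, and assume (2). For $i=1,\dots,b$, let $(T_p^i)_{p\in\Omega}$ be a deterministic family in dimension at most $d^2$, with norms at most $d^{C_1}$, that is not $(\eta_0,\kappa)$-flat. Let $w^1,\dots,w^b$ be independent uniform vectors, let $a_p\in\mathbb R$ be fixed, and put
$$G_p=a_p+\sum_{i=1}^b\langle T_p^i,w^i\rangle.$$
Then
$$\mathbb P\big(|G_p|\le\tau\text{ for at least }\eta R\text{ pairs }p\big)\le2^{-\lfloor\kappa R\rfloor}.$$

*Proof.* Put $k=\lfloor\kappa R\rfloor\in[d,d^2]$ and $\gamma=1/(24(C_1+1))$. Draw $p_1,\dots,p_k$ independently and uniformly from $\Omega$. Let $M_i$ be the matrix with rows $T^i_{p_1},\dots,T^i_{p_k}$, and let $G=(G_{p_1},\dots,G_{p_k})$. The probability in the statement is at most $\eta^{-k}\,\mathbb P(\|G\|_\infty\le\tau)$.

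*Rows.* Each row of $M_i$ lies within $\kappa d$ of the span of its predecessors with conditional probability below $\eta_0$. So, except with probability $b(2\sqrt{\eta_0})^k$, every $M_i$ has at least $k/2$ rows for which this does not happen. Fix such a draw and an index $i$, and let $k_1\ge k/2$ be the number of these rows.

The singular values of this $k_1$-row submatrix have product at least $(\kappa d)^{k_1}\ge d^{5k_1/6}$. Each is at most $d^{C_1+1}$. Hence at least $k_1/(6(C_1+1))\ge2\gamma k$ of them exceed $d^{2/3}$. Adding rows does not decrease singular values, so the same holds for $M_i$.

*Columns.* Greedily select columns of $M_i$, each at distance at least $\tau$ from the span of those already selected. We claim that at least $\gamma k$ are selected. Otherwise, $M_i$ would have squared Frobenius distance at most $\tau^2d^2$ from a matrix of rank below $\gamma k$. By the Eckart–Young theorem, that squared distance is at least $\gamma kd^{4/3}\ge\gamma d^{7/3}$. This is a contradiction for large $d$.

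*Fourier bound.* Let $\chi$ be the characteristic function of a uniform entry. Define
$$\theta_b=\sup_Z\mathbb E|\chi(Z)|^b,$$
where $Z$ ranges over Gaussians of any mean and variance at least one. The function $\chi$ has period $2\pi q_0$ and satisfies $|\chi|<1$ almost everywhere. The density of $Z$ modulo this period is at most one. Hence $\theta_b\to0$ as $b\to\infty$.

For $\zeta\sim\mathcal N(0,\tau^{-2}\mathrm{Id}_k)$,
$$\mathbf 1\{\|G\|_\infty\le\tau\}\le e^{k/2}e^{-\|G\|^2/(2\tau^2)}=e^{k/2}\,\mathbb E_\zeta e^{\mathrm i\langle\zeta,G\rangle}.$$
Taking the expectation over the $w^i$ and applying Hölder's inequality gives
$$\mathbb P_w(\|G\|_\infty\le\tau)\le e^{k/2}\prod_{i=1}^b\Big(\mathbb E_\zeta\prod_{\text{columns }\nu\text{ of }M_i}|\chi(\langle\zeta,\nu\rangle)|^b\Big)^{1/b}.$$
Keep only the selected columns. For each of them, $\langle\zeta,\nu\rangle$ is Gaussian with variance at least one, conditionally on the values for the earlier selected columns. The right side is therefore at most $(e^{1/2}\theta_b^\gamma)^k$.

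Choose $b$ with $e^{1/2}\theta_b^\gamma\le\eta/4$, and let $\eta_0=(\eta/8)^2$. The probability in the statement is then at most $(b+1)4^{-k}\le2^{-k}$. ∎

Combining these lemmas bounds the volume of all students that detect repetition, whatever mechanism they use.

**Theorem B.1 (Volume bound).** For every $\eta\in(0,1)$ there is $\kappa>0$ such that, for every test set in the range (2), a student drawn from the prior separates at least $\eta R$ of its pairs with probability at most $e^{-\kappa R}$.

*Proof.* By Lemma B.5, such a student has a nonzero $\lambda\in\{0,\pm1\}^L$ with $|\sum_\ell\lambda_\ell g_\ell(p)|\le\tau$ for at least $\eta3^{-L}R$ pairs. Fix $\lambda$, and let $\ell$ be its last nonzero index. We may assume $\lambda_\ell=1$.

For a set $F$ of coordinates, put
$$T_p^F=d^{-1/2}\,z_p(W_Q)_{:,F}\otimes y_p,$$
using the input states and query matrix of layer $\ell$. These vectors have norm at most $d^{C_1}$, where $C_1$ depends only on $L$ and $\mathcal Q$. Take $b$ and $\eta_0$ from Lemma B.8 for $\eta3^{-L}$ and $C_1$. Choose disjoint sets $F_1,\dots,F_b$ of size $\lfloor d/b\rfloor$.

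By Lemma B.7 and Lemma B.6, applied with zero residual term and $\phi_p=z_p/\sqrt d$, each family $(T_p^{F_i})$ is spread. So for some $\kappa_1>0$, none is $(\eta_0,\kappa_1)$-flat, except with probability $be^{-\kappa_1R}$.

Condition on all parameters other than the blocks $(W_K)_{:,F_i}$ of layer $\ell$. This fixes the $b$ families and the gaps of all earlier layers. Moreover,
$$\sum_{\ell'}\lambda_{\ell'}g_{\ell'}(p)=a_p+\sum_{i=1}^b\big\langle T_p^{F_i},(W_K)_{:,F_i}^\top\big\rangle$$
with $a_p$ fixed. Lemma B.8 therefore bounds the probability for this $\lambda$ by $be^{-\kappa_1R}+2^{-\lfloor\kappa_1R\rfloor}$. Sum over $\lambda$ and take $\kappa$ small enough. ∎

**Corollary B.1 (Failure of G&C).** For every $\eta\in(0,1)$ there are $\kappa,c>0$ with the following property. Let $\Omega\subseteq A\times(\mathcal V\setminus A)$ be a test set in the range (2), and let $\rho\in(0,1]$. Let $\mathcal D$ put mass $\rho$ uniformly on the $2R$ strings $vu,vvu$ with $(v,u)\in\Omega$, and the remaining mass on one string of length one. If $N\le cR/(\rho\log d)$, then G&C with teacher $\mathrm{MAJ}_A$ has risk above $\rho(1-\eta)/2$ with probability at least $1-2e^{-cR/(3\log d)}$.

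*Proof.* Let $N_1$ be the number of sampled strings of length two or three. By Chernoff's bound, $N_1\le2cR/\log d$, except with probability $e^{-cR/(3\log d)}$. Fix such a sample.

Copy the width-two teacher as in the proof of Theorem 2.2, but constrain only the embeddings of the at most $2N_1+1$ tokens in the sample. The student then fits the sample whenever $g_1(p)=0$ for every sampled pair. By Lemma B.4, the prior probability of fitting the sample is at least $e^{-C(d+N_1\log d)}$.

Let $\kappa_1$ be the constant of Theorem B.1. The posterior probability of separating at least $\eta R$ pairs is at most
$$\exp(-\kappa_1R+Cd+2CcR).$$
Since $d\le\kappa R$, this is at most $e^{-\kappa_1R/2}\le e^{-cR/(3\log d)}$ for small $\kappa$ and $c$.

The teacher separates every pair in $\Omega$. A student that separates fewer than $\eta R$ pairs therefore errs on more than $(1-\eta)R$ of the $2R$ strings. ∎

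**Proof of Theorem 2.1.** Apply Corollary B.1 with $\eta=1/2$ and $\rho=4\varepsilon$.

- For (i), take $|A_0|=|B_0|=\min(\lfloor V/2\rfloor,\lfloor\sqrt\kappa\,d\rfloor)$.
- For (ii), take $A_0=A$ and $|B_0|=\min(V-1,\lfloor\kappa d^2\rfloor)$.

For large $C$, both choices lie in the range (2), and G&C fails with probability above $1/10$ for every $N\le cR/(4\varepsilon\log d)$. This proves (ii) and gives the second term in (i).

It remains to obtain the term $V$ in (i), since the larger of two lower bounds is at least their average. Match the tokens of $A$ with distinct tokens outside $A$, forming $\lfloor V/2\rfloor$ couples. Let $\mathcal D$ put mass $4\varepsilon$ uniformly on the matched tokens, viewed as strings of length one, and the remaining mass on one fixed token.

Suppose $V\ge100$ and $N\le V/(200\varepsilon)$. In expectation, the sample touches at most $1+V/50\le\lfloor V/2\rfloor/10$ couples. Exchanging the two embeddings of an untouched couple preserves the posterior. Its two tokens have opposite labels, so the expected number of errors on them is one.

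The expected fraction of misclassified matched tokens is thus at least $0.45$. This fraction exceeds $1/4$ with probability at least $0.2/0.75>1/10$, and in that case the risk exceeds $\varepsilon$. Hence $N(\mathrm{MAJ}_A,\varepsilon)\ge V/(200\varepsilon)$. ∎
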